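# Convex Hulls and Quadratic Cone Counts for Cholesky Blocks with On-Off Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set defined by on-off constraints $0\le x\le z$ and the squares in the Cholesky factorization of a positive definite block of order $n$, with one epigraph variable for each square. For nondiagonal blocks of order two, Jeon, Linderoth, and Miller gave four valid conic inequalities and left open the description of the convex hull in the original variables. We give this description in closed form. For the same blocks, we prove that no finite system of second-order cone constraints is exact without extra variables, and that with extra variables the least number of cones is exactly four. For forest blocks, Stieltjes blocks, and generic factors with a given filled sparsity pattern, we determine the least number of cones within a factor of $n$. It lies between $\kappa$ and $n\kappa$, where $\kappa$ counts the connected vertex sets in the graph of the factor. The lower bound allows cones of any dimension and any finite number of linear inequalities and extra variables.

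## 1 Introduction

Convex quadratic programs with on-off decisions, such as portfolio problems with a cardinality limit, contain the set

$$X=\{(x,z,v)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R \mid v\ge x^\top Qx,\ 0\le x\le z\}.$$

When $Q$ is diagonal, the perspective reformulation [9, 12] gives $\operatorname{conv}(X)$. For other matrices, Jeon, Linderoth, and Miller [16] extract a block-diagonal part of $Q$, write each block as a sum of squares, and strengthen the blocks separately.

We follow this approach and consider one positive definite block $B=LL^\top$, with $L$ lower triangular. From now on, $n$ is the order of $B$ and $[n]=\{1,\dots,n\}$. We have $x^\top Bx=\sum_k L_{kk}^2\,\ell_k(x)^2$, where

$$\ell_k(x)=x_k-h_k(x),\qquad h_k(x)=\sum_{j>k}c_{kj}x_j,\qquad c_{kj}=-L_{jk}/L_{kk}.$$

Giving each square its own epigraph variable leads to the set

$$S\stackrel{\text{def}}{=}\{(x,t,z)\in\mathbb R^n\times\mathbb R^n\times\{0,1\}^n \mid 0\le x\le z,\ \ t_k\ge \ell_k(x)^2\ \ \forall k\in[n]\}. \tag{1}$$

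For $n=2$, this is the image of the set $S(a_{11},a_{12},a_{22})$ of [16] under the invertible linear map

$$(y,t,z)\mapsto(a_{11}y_1+a_{12}y_2,\ a_{22}y_2,\ a_{11}^2t_1,\ a_{22}^2t_2,\ z),$$

with $c_{12}=a_{12}/a_{22}$. The main result of [16] is a system of four second-order cone inequalities valid for this set. The authors observe numerically that the system is not exact, and they leave open the description of $\operatorname{conv}(S)$ in the original variables. They also record an exact disjunctive formulation, based on Ceria and Soares [5], with 17 extra variables.

Several bivariate hulls have been found since. Atamtürk and Gómez [2] treat the epigraph of $(x_1-x_2)^2$. For nonnegative variables without upper bounds, Atamtürk, Gómez, and Han [3, 13] treat every convex bivariate quadratic, and De Rosa and Khajavirad [7] describe the closed hull of the points $(x,xx^\top,z)$. With upper bounds, Anstreicher and Burer [1] give a semidefinite extended formulation of the latter hull. Zhang, Ouyang, and Yang [23] classify its infinitely many extreme valid linear inequalities and prove that a simpler semidefinite formulation is exact. These last two papers yield lifted descriptions of $\operatorname{conv}(S)$ for $n=2$.

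For larger blocks, Frangioni, Gentile, and Hungerford [10] use disjunctive formulations, whose size grows exponentially with the order. Liu et al. [17] and Choi et al. [6] exploit path and tree structure in problems with a single epigraph variable and unbounded continuous variables. These works construct formulations. They do not determine how many cones a formulation of $\operatorname{conv}(S)$ must contain.

In Section 2, we answer the question of [16]. For $n=2$ and $c_{12}\ne0$, the hull is given by bounds, one perspective inequality, and one further explicit inequality. We also prove that no finite list of polynomial inequalities in the original variables is exact, so the four cutting surfaces cannot be completed by finitely many others of their kind.

Section 3 treats blocks of any order and allows extra variables. For forest blocks, Stieltjes blocks, and generic filled factors, we prove that every exact second-order cone formulation needs at least one cone for each connected vertex set of the graph of the factor, and that $n$ cones for each such set suffice. The number of cones can therefore be exponential even for pentadiagonal blocks. For the set of [16] with $a_{12}\ne0$, the least number is four. These lower bounds concern $\operatorname{conv}(S)$, and we do not claim them for its projection with a single epigraph variable.

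## 2 Properties of the Convex Hull

We first reduce membership in $\operatorname{conv}(S)$ to a small convex system for a class of blocks that includes all blocks of order two. We then solve that system for $n=2$.

### 2.1 Forest Blocks

We call $B$ a *forest block* if for each $k$ at most one coefficient $c_{kj}$ is nonzero. This holds when the graph of $B$ is a forest and every vertex is numbered before its parent. Working downward from $k=n$, choose signs $s_k\in\{-1,1\}$ such that $s_ks_jc_{kj}\ge0$ for all $k<j$. Given $z\in[0,1]^n$, let

$$I_k=(0,z_k)\ \text{ if } s_k=1,\qquad I_k=(1-z_k,1)\ \text{ if } s_k=-1.$$

The endpoints of these intervals cut $(0,1)$ into at most $n+1$ open cells. Let $\lambda_i$ be the length of cell $i$, and let $T_i$ be the set of indices $k$ for which $I_k$ contains that cell. We write $\mathbf 1_T$ for the incidence vector of a set $T$.

The next proposition uses monotone rearrangement, which also underlies Bach's convexification of submodular functions [4]. Submodularity has been applied to indicator problems in [2, 14].

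**Proposition 2.1.** *Let $B$ be a forest block and let $z\in[0,1]^n$. Then $(x,t,z)\in\operatorname{conv}(S)$ if and only if there are vectors $\xi^i$ such that*

$$0\le\xi^i\le\mathbf 1_{T_i},\qquad x=\sum_i\lambda_i\xi^i,\qquad t_k\ge\sum_i\lambda_i\,\ell_k(\xi^i)^2\quad\forall k\in[n].$$

*Proof.* The conditions are sufficient because $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\mathbf 1_{T_i}=z$.

Conversely, write $(x,t,z)$ as a convex combination of points of $S$, and lay the weights end to end along $(0,1)$. This gives a step function $f:(0,1)\to[0,1]^n$ with $\int f=x$ and $\int\ell_k(f)^2\le t_k$. The set on which $f_k>0$ has measure at most $z_k$.

Replace $f_k$ by its nonincreasing rearrangement if $s_k=1$, and by its nondecreasing rearrangement otherwise. This preserves $\int f_k$ and $\int f_k^2$, and the new $f_k$ vanishes almost everywhere outside $I_k$. The integral of a product is largest for similarly ordered rearrangements and smallest for oppositely ordered ones [15, Chapter X]. Hence no term $c_{kj}\int f_kf_j$ decreases. Each $\ell_k$ involves at most two variables, so $\int\ell_k(f)^2$ does not increase. Now let $\xi^i$ be the average of $f$ over cell $i$, and apply Jensen's inequality. □

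### 2.2 A Complete Description for Blocks of Order Two

Let $n=2$ and $c=c_{12}\ne0$. Consider a point that satisfies

$$0\le x\le z\le 1,\qquad t_2\ge0,\qquad z_2t_2\ge x_2^2, \tag{2}$$

and define

$$y=x_1-cx_2,\qquad 
\lambda=\begin{cases}\min\{z_1,z_2\}&\text{if }c>0,\\ \max\{0,z_1+z_2-1\}&\text{if }c<0,\end{cases}\qquad 
\alpha=z_1-\lambda,\qquad\beta=z_2-\lambda.$$

We assign two numbers $p^*,q^*$ to the point. If $\lambda=0$, let $(p^*,q^*)=(x_1,x_2)$. If $\lambda>0$, then $z_1,z_2>0$, and we put

$$q^\pm=\frac{\beta x_2\pm\sqrt{\beta\lambda(z_2t_2-x_2^2)}}{z_2},\qquad P=\min\{\alpha,x_1\},\qquad R=\min\{\beta,x_2,q^+\}.$$

For $\lambda>0$ and $c>0$, let

$$p^*=\max\Big\{0,\ x_1-\lambda,\ \frac{\alpha y}{z_1}\Big\},\qquad q^*=\max\Big\{0,\ x_2-\lambda,\ q^-,\ -\frac{\beta y}{cz_2}\Big\}. \tag{3}$$

For $\lambda>0$ and $c<0$, let

$$\theta=\max\Big\{y,\ \frac{y-P}{z_2},\ \frac{y+cR}{z_1},\ \frac{y-P+cR}{\lambda}\Big\},\qquad p^*=\min\{P,\alpha\theta\},\qquad q^*=\min\Big\{R,-\frac{\beta\theta}{c}\Big\}. \tag{4}$$

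In the rest of this section, a term with zero denominator is omitted.

**Theorem 2.1.** *Let $n=2$ and $c\neq0$. A point $(x,t,z)$ belongs to $\operatorname{conv}(S)$ if and only if it satisfies (2) and*

$$t_1\ \ge\ \frac{(p^*)^2}{\alpha}+\frac{c^2(q^*)^2}{\beta}+\frac{(y-p^*+cq^*)^2}{\lambda}. \tag{5}$$

*Proof.* The constraints (2) define a convex set containing $S$, so we may assume that they hold. In Proposition 2.1, the cells with supports $\{1\}$, $\{2\}$, and $\{1,2\}$ have lengths $\alpha$, $\beta$, and $\lambda$. Let $p$ be the contribution of the first cell to $x_1$, and let $q$ be the contribution of the second to $x_2$. Membership is equivalent to the existence of $p,q$ with

$$\max\{0,x_1-\lambda\}\le p\le\min\{\alpha,x_1\},\qquad \max\{0,x_2-\lambda\}\le q\le\min\{\beta,x_2\},$$

$$t_2\ge\frac{q^2}{\beta}+\frac{(x_2-q)^2}{\lambda},\qquad t_1\ge\Phi(p,q)\stackrel{\text{def}}{=}\frac{p^2}{\alpha}+\frac{c^2q^2}{\beta}+\frac{(y-p+cq)^2}{\lambda}.$$

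If $\lambda=0$, the bounds force $(p,q)=(x_1,x_2)$, and the result follows. Assume that $\lambda>0$. For $\beta>0$, the identity

$$\frac{q^2}{\beta}+\frac{(x_2-q)^2}{\lambda}=\frac{x_2^2}{z_2}+\frac{(z_2q-\beta x_2)^2}{\beta\lambda z_2}$$

turns the condition on $t_2$ into $q^-\le q\le q^+$. The same condition applies for $\beta=0$, where $q=q^\pm=0$. It remains to show that $(p^*,q^*)$ minimizes $\Phi$ over the rectangle

$$\max\{0,x_1-\lambda\}\le p\le P,\qquad\max\{0,x_2-\lambda,q^-\}\le q\le R.$$

This rectangle contains $(p_0,q_0)=(\alpha x_1/z_1,\ \beta x_2/z_2)$.

Suppose that $c>0$, so that $\alpha\beta=0$. If $\beta=0$, then $q=0$, and the minimizer in $p$ is the feasible value nearest to $\alpha y/z_1\le p_0$. If $\alpha=0$, then $p=0$, and the minimizer in $q$ is the feasible value nearest to $-\beta y/(cz_2)\le q_0$. Neither target value exceeds its upper bound, and we obtain (3).

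Suppose that $c<0$, so that $\alpha+\beta+\lambda=1$. The left side of the equation

$$\lambda\theta+\min\{P,\alpha\theta\}+\min\{-cR,\beta\theta\}=y$$

is the minimum of four increasing affine functions of $\theta$. Its solution is therefore the largest of the four individual solutions, which is the value in (4). Thus $y-p^*+cq^*=\lambda\theta$.

Since $R\le x_2$ and $P\le x_1$, formula (4) gives $\theta\ge x_1/z_1$ and $\theta\ge-cx_2/z_2$. Hence $p_0\le p^*\le P$ and $q_0\le q^*\le R$, so $(p^*,q^*)$ is feasible. If $\alpha=0$ or $\beta=0$, the corresponding variable is fixed at zero. The partial derivatives in the remaining variables at $(p^*,q^*)$ are

$$\partial_p\Phi=2(p^*/\alpha-\theta),\qquad\partial_q\Phi=2|c|\,(|c|q^*/\beta-\theta).$$

Each is nonpositive, and each is zero unless its variable is at its upper bound. Since $\Phi$ is convex, the point is a minimizer. □

Note that (5) couples $t_1$ and $t_2$, which none of the four inequalities of [16] does. For $c=1$, those inequalities read

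$$z_2t_2\ge x_2^2,\qquad (z_1+t_1)z_2\ge x_2^2,\qquad(z_2+t_1)z_1\ge x_1^2,\qquad(z_1+z_2)t_1\ge y^2.$$

At $x=(1/4,1/4)$, $z=(1/2,1)$, and $t_2=1/16$, they and the continuous relaxation allow $t_1=0$. Theorem 2.1 gives $q^*=1/8$ and $t_1\ge1/16$.

### 2.3 Limits of Cutting Surfaces in the Original Variables

The boundary in (5) is made of several algebraic pieces, and the continuation of one piece enters the interior of the hull. This is a classical obstruction to a description by polynomial inequalities.

**Theorem 2.2.** *Let $n=2$ and $c\ne0$. Then $\operatorname{conv}(S)$ is not the solution set of finitely many polynomial inequalities $f_i(x,t,z)\ge0$. In particular, no finite system of second-order cone constraints or linear matrix inequalities in $(x,t,z)$ describes it.*

*Proof.* Fix $z=(1,1/2)$, $t_2=1$, and $x_2=\min\{1/2,1/(4|c|)\}$, and let $b=|c|x_2\in(0,1/4]$. Then $\alpha=\lambda=1/2$ and $\beta=0$, so (5) reads $t_1\ge y^2+(y-2p^*)^2$. For $0<x_1<1/2$, both (3) and (4) give $|y-2p^*|=\max\{0,b-x_1\}$. Use $x_1$ and $w=t_1-y^2-(b-x_1)^2$ as coordinates on this plane. Over $0<x_1<1/2$, the section of the hull is

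$$w\ge-\max\{0,x_1-b\}^2.$$

Suppose that a polynomial description exists. Restrict it to the plane and discard the zero polynomials. Write the others as $f_i=w^{m_i}g_i(x_1,w)$, where $g_i(\cdot,0)$ is not identically zero. Choose $a\in(0,b)$ and $a'\in(b,1/2)$ at which no $g_i(\cdot,0)$ vanishes.

The point $(a',0)$ is interior to the section, so every $m_i$ is even. The points $(a,w)$ with $w>0$ are feasible, so every $g_i(a,0)$ is positive. All the inequalities then hold at $(a,w)$ for small negative $w$, a contradiction.

The last assertion follows because a second-order cone constraint amounts to two polynomial inequalities, and a linear matrix inequality amounts to the nonnegativity of its principal minors. □

## 3 Counting the Quadratic Cones

Theorem 2.2 shows that exact conic formulations need extra variables. A *formulation with $m$ cones* expresses $\operatorname{conv}(S)$ as the projection onto $(x,t,z)$ of a system

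$$a_i(x,t,z,w)\ge0\quad(i\in I),\qquad A_j(x,t,z,w)\in\mathcal L_j\quad(j\in[m]). \tag{6}$$

Here $I$ is finite, the maps $a_i,A_j$ are affine, and each $\mathcal L_j=\{(u_0,u)\mid\|u\|\le u_0\}$ is a second-order cone of arbitrary dimension. A rotated cone or a convex quadratic inequality counts as one cone. Let $\operatorname{soc}(S)$ be the least possible $m$, with no limit on $|I|$ or on the dimension of $w$.

Let $N_k=\{k\}\cup\{j>k\mid c_{kj}\ne0\}$. The *graph of the factor* is the graph $G$ on $[n]$ in which two vertices are adjacent when they lie in a common $N_k$. A nonempty set is *connected* if it induces a connected subgraph of $G$. Let $\kappa$ be the number of connected sets.

For a nonempty set $T$ with $r=\max T$, back substitution defines a unique vector $\gamma(T)$ that vanishes outside $T$ and satisfies

$$\gamma_r(T)=1,\qquad \gamma_k(T)=h_k(\gamma(T))\quad\forall k\in T\setminus\{r\}. \tag{7}$$

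We call $T$ *regular* if $\gamma_k(T)\ne0$ for all $k\in T$. Let $\kappa^*$ be the number of regular sets. By (7), every regular set is connected.

**Theorem 3.1.** *For every positive definite block of order $n$,*

$$\kappa^*\le\operatorname{soc}(S)\le n\kappa.$$

Section 3.1 proves the upper bound, and Sections 3.2 and 3.3 prove the lower bound. Section 3.4 gives classes of blocks for which $\kappa^*=\kappa$.

### 3.1 A Formulation over Connected Sets

We apply the disjunctive construction [5] to the components of the support of $z$. We call the factor *filled* if $c_{ki}c_{kj}\ne0$ and $k<i<j$ imply $c_{ij}\ne0$. This is the usual pattern of a Cholesky factor when no cancellation occurs. In a filled factor, the neighbors of $k$ that are larger than $k$ are exactly the other elements of $N_k$, and they are pairwise adjacent. The shortest-path arguments below are standard for such orderings [19].

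**Proposition 3.1.** *The set $\operatorname{conv}(S)$ has a formulation with at most $n\kappa$ three-dimensional cones. If the factor is filled, the formulation has $O(n\kappa)$ variables and constraints in total.*

*Proof.* For $W\subseteq[n]$, let $\chi^W\in\{0,1\}^\kappa$ indicate the components of the subgraph induced by $W$. Let $\Lambda$ be the convex hull of these vectors. With $T$ ranging over the connected sets, consider the system

$$
\begin{gathered}
x=\sum_T\xi_T,\qquad z=\sum_T\lambda_T\mathbf 1_T,\qquad t\ge\sum_T\tau_T,\qquad\lambda\in\Lambda,\\
0\le\xi_T\le\lambda_T\mathbf 1_T,\qquad\tau_T\ge0,\qquad\lambda_T\,\tau_{T,k}\ge\ell_k(\xi_T)^2\quad\forall T,\ \forall k\in[n].
\end{gathered}\tag{8}
$$

Each $N_k$ is a clique, so it meets at most one component of $W$. Thus, for a vector supported on $W$, the value of $\ell_k^2$ is the sum of its values on the restrictions to the components. Splitting $x$ in this way shows that every point of $S$ extends to a solution of the convex system (8).

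Conversely, take a solution and write $\lambda=\sum_W\pi_W\chi^W$ as a convex combination with positive weights. Let $x^W$ be the sum of $\xi_T/\lambda_T$ over the components $T$ of $W$. The points $(x^W,(\ell_k(x^W)^2)_k,\mathbf 1_W)$ belong to $S$, and their weighted average is $(x,t',z)$ with $t'\le t$. Hence (8) is exact.

For a filled factor, we show that $\Lambda$ is given by $\lambda\ge0$ and the $n$ inequalities

$$\sum_{T:\,T\cap N_k\ne\emptyset}\lambda_T\le1\qquad\forall k\in[n]. \tag{9}$$

They are valid because each $N_k$ is a clique. Say that two distinct connected sets *conflict* if their union is connected. If $T$ and $T'$ conflict and $r=\max T\le\max T'$, then $T'$ meets $N_r$. This is clear when $\max T'=r$. Otherwise, take a shortest path in $T\cup T'$ from $r$ to a vertex larger than $r$. Its smallest inner vertex would have two larger neighbors on the path, and these would be adjacent. So the path is a single edge, and it ends in $T'\cap N_r$.

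Given $\lambda\ge0$ satisfying (9), process the connected sets in order of nonincreasing maximum. Assign to $T$ a finite union of subintervals of $[0,1)$ of total length $\lambda_T$, disjoint from those assigned to earlier sets that meet $N_{\max T}$. Inequality (9) guarantees enough room. The sets assigned to any one point do not conflict, so they are the components of their union. Averaging over $[0,1)$ gives $\lambda\in\Lambda$. □

### 3.2 Valid Inequalities That Distinguish Supports

For $x\in(0,1)^n$ and $T\subseteq[n]$, let $x|_T$ agree with $x$ on $T$ and vanish elsewhere. Define

$$p_T(x)=\big(x|_T,\ (\ell_k(x|_T)^2)_{k\in[n]},\ \mathbf 1_T\big)\in S.$$

We construct linear inequalities that are tight at a given point with support $T$. On any other regular support with the same maximum $r$, they are almost tight at a point with a different value of $x_r$. The slack there is much smaller than the square of the change in $x_r$. This will prevent the two supports from sharing a cone.

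**Lemma 3.1.** *Let $\bar x\in(0,1)^n$, let $T$ be regular, and let $r=\max T$. There are affine functions $F_\delta(x,t,z)$, $0<\delta<1$, that are nonnegative on $S$ and have the following properties, where limits are taken as $\delta\to0$.*

1. *$F_\delta(p_T(\bar x))=0$ for every $\delta$.*
2. *For $T'\subseteq[r]$ and $x\in(0,1)^n$, the value $F_\delta(p_{T'}(x))$ tends to $(x_r-\bar x_r)^2$ if $r\in T'$, and to $0$ otherwise.*
3. *If $T'\ne T$ is regular and $\max T'=r$, there are points $x^\delta\to\bar x$ such that $x_r^\delta\ne\bar x_r$ for small $\delta$ and*
$$F_\delta(p_{T'}(x^\delta))=o\big((x^\delta_r-\bar x_r)^2\big).$$

*Proof.* For $z\in\{0,1\}^n$ and $0\le x\le z$, put

$$d=x-\bar x|_T,\qquad\sigma=z-\mathbf 1_T,\qquad e_k=x_k-\bar x_kz_k,$$

$$g_k=(e_k-h_k(d))^2-2\bar x_k\sigma_kh_k(d).$$

Since $d_k=e_k+\bar x_k\sigma_k$, we have

$$g_k=\ell_k(d)^2-2\bar x_k\sigma_ke_k-\bar x_k^2|\sigma_k|.$$

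The pair $(\sigma_ke_k,|\sigma_k|)$ equals $(0,1-z_k)$ for $k\in T$ and $(e_k,z_k)$ for $k\notin T$. Hence $|\sigma_k|$ and $g_k-\ell_k(x)^2$ agree on $S$ with affine functions of $(x,z)$. Let $\Gamma$ bound all the $|g_k|$ on $S$, and choose the weights

$$\omega_r=1,\qquad\omega_k=\delta^{3^{r-k}}\quad(1\le k<r),\qquad\omega_0=0.$$

For $1\le k<r$, they satisfy $\omega_k=o(\omega_{k+1})$ and $\omega_{k-1}=o(\omega_k^2)$.

*An auxiliary problem.* Fix $k\in[r]$. Let $P_k=\{i\in T\mid i>k\}$, and let $V_k$ be the space of vectors supported on $P_k$. Put $s_k=-1$ if $k\in T$ and $s_k=1$ otherwise. For $u\in V_k$, define

$$H_k(u)=\sum_{k<j\le r}\omega_j\ell_j(u)^2+\omega_k\big[(\mathbf 1_T)_k\,h_k(u)^2-2s_k\bar x_kh_k(u)\big].$$

The numbers $\eta_i=\ell_i(u)$, $i\in P_k$, form coordinates on $V_k$. Thus $H_k$ is a strictly convex quadratic, and its minimizer $u^k$ satisfies $H_k(u^k)\le H_k(0)=0$. For $k=r$, the space is trivial and $H_r(u^r)=0$.

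Let $k<r$. By triangularity, for $j\ge k$ we can write $h_j(u)=\sum_{i\in P_k}\phi_{ji}\eta_i$. The constants $\phi_{ji}$ do not depend on $\delta$, and they vanish for $i\le j$. Let $E$ consist of the indices $j\notin T$ with $k<j\le r$, together with $k$ if $k\in T$. Then

$$H_k(u)=\sum_{i\in P_k}\omega_i\eta_i^2+\sum_{j\in E}\omega_jh_j(u)^2-2s_k\bar x_k\omega_kh_k(u).$$

In the variables $\zeta_i=\omega_i\eta_i/\omega_k$, the optimality conditions are

$$\zeta_i+\sum_{j\in E}\ \sum_{i'\in P_k,\ i'>j}\phi_{ji}\phi_{ji'}\frac{\omega_j}{\omega_{i'}}\,\zeta_{i'}=s_k\bar x_k\phi_{ki}\qquad\forall i\in P_k.$$

The coefficient matrix tends to the identity, so $\zeta_i\to s_k\bar x_k\phi_{ki}$. Since $\eta_i=\zeta_i\omega_k/\omega_i$ and $\eta_r=u_r$, it follows that

$$u^k\to0,\qquad u_r^k=(s_k\bar x_k\phi_{kr}+o(1))\,\omega_k,\qquad 0\le-H_k(u^k)\le2\omega_k|h_k(u^k)|=o(\omega_k). \tag{10}$$

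*The inequality.* For $k\in[r]$, let $\epsilon_k=-H_k(u^k)+n\Gamma\omega_{k-1}$. Then $\epsilon_k\ge0$ and $\epsilon_k=o(\omega_k)$. Let $F_\delta$ be an affine function that agrees on $S$ with

$$\sum_{k\le r}\Big[\omega_k\big(t_k-\ell_k(x)^2+g_k\big)+\epsilon_k|\sigma_k|\Big]+n\Gamma\sum_{k>r}z_k.$$

We verify that $F_\delta\ge0$ on $S$. If $z_k=1$ for some $k>r$, this follows from $\omega_jg_j\ge-\Gamma$. If $\sigma=0$, then $g_k=\ell_k(d)^2$ for all $k$, which gives nonnegativity and also property 1.

In the remaining case, let $k\le r$ be the largest index with $\sigma_k\ne0$. Then $\sigma_k=s_k$, and the vector $u$ obtained by setting the first $k$ entries of $d$ to zero lies in $V_k$. We have $g_j=\ell_j(u)^2$ for $j>k$, and $e_k=0$ if $k\in T$. Therefore

$$\sum_{k\le j\le r}\omega_jg_j\ge H_k(u),\qquad\text{with equality if }k\in T\text{ or }e_k=h_k(u). \tag{11}$$

The terms with $j<k$ contribute at least $-n\Gamma\omega_{k-1}$. Hence $F_\delta\ge H_k(u^k)+\epsilon_k-n\Gamma\omega_{k-1}=0$.

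*Property 2.* For $T'\subseteq[r]$, we have $h_r(d)=0$ at $p_{T'}(x)$. So $F_\delta(p_{T'}(x))$ tends to $g_r=e_r^2$, which is the stated limit.

*Property 3.* Let $k<r$ be the largest index at which $T$ and $T'$ differ, and let $W$ be the one of these sets that contains $k$. The restriction of $\gamma(W)$ to $P_k$ has $\eta_r=1$ and all other coordinates $\eta_i$ equal to zero. By (7) and regularity,

$$\phi_{kr}=h_k(\gamma(W))=\gamma_k(W)\ne0.$$

Set $x_i^\delta=\bar x_i+u_i^k$ for $i\ne k$, and $x_k^\delta=\bar x_k+h_k(u^k)$. By (10), $x^\delta\to\bar x$, and $(x_r^\delta-\bar x_r)/\omega_k$ has a nonzero limit. At $p_{T'}(x^\delta)$, equality holds in (11) with $u=u^k$. Thus

$$F_\delta(p_{T'}(x^\delta))=n\Gamma\omega_{k-1}+\sum_{j<k}\big(\omega_jg_j+\epsilon_j|\sigma_j|\big)=O(\omega_{k-1})=o(\omega_k^2).\qquad\square$$

### 3.3 One Cone for Each Regular Set

We now fix a formulation (6). We use the correspondence between formulations and factorizations of slacks, due to Yannakakis [22] and, for general cones, to Gouveia, Parrilo, and Thomas [11]. Fawzi [8] used it to prove impossibility results for second-order cones. The idea of examining a semialgebraic lifting near a generic point appears in the work of Scheiderer [20].

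Suppose that some $A_j$ never takes a value in the interior of $\mathcal L_j$ on the feasible set of (6). Its values then form a convex subset of the boundary of $\mathcal L_j$, so they lie on one ray. We may replace that cone by linear constraints. After all such replacements, an average of feasible points is strictly feasible for every remaining cone.

Conic duality now applies, since strict feasibility is not needed for linear constraints [18, Theorem 31.1]. Every affine function $F(x,t,z)$ that is nonnegative on $S$ therefore has a *certificate*

$$F=\sum_{i\in I}b_ia_i+\sum_j\langle Y_j,A_j\rangle,\qquad b_i\ge0,\quad Y_j\in\mathcal L_j, \tag{12}$$

where we include the constant function $1$ among the $a_i$.

We use three standard facts about semialgebraic sets [21, Chapters 4, 6, and 7]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open box is $C^1$ outside a relatively closed semialgebraic set of smaller dimension.
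- For a nonempty semialgebraic set $Z$, the set $\operatorname{cl}(Z)\setminus Z$ has smaller dimension than $Z$.

For each nonempty $T$, select a semialgebraic map $w_T(x)$, depending only on the coordinates in $T$, such that $(p_T(x),w_T(x))$ satisfies (6). Denote the values of $a_i$ and $A_j$ at this point by $a_{i,T}(x)$ and $A_{j,T}(x)$. Where $A_{j,T}$ is a nonzero boundary point of its cone, write

$$A_{j,T}=\rho_{j,T}\,(1,v_{j,T}),\qquad\rho_{j,T}>0,\quad\|v_{j,T}\|=1.$$

An open box $U\subseteq(0,1)^n$ is *good for $T$* if all $a_{i,T}$ and $A_{j,T}$ are $C^1$ on $U$, each $a_{i,T}$ is identically zero or everywhere positive, and each $A_{j,T}$ has one of the following four types throughout $U$:

- it is zero;
- it is interior to $\mathcal L_j$;
- it is a nonzero boundary point, and $v_{j,T}$ is constant;
- it is a nonzero boundary point, and the derivative $Dv_{j,T}$ is nowhere zero.

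In the last case, we say that cone $j$ is *curved for $T$ on $U$*.

Remove the nonsmooth points and the boundaries of the finitely many semialgebraic sets that determine these cases. What is removed lies in a relatively closed semialgebraic set $Z_T\subset(0,1)^T$ of dimension less than $|T|$. Every open box whose projection misses $Z_T$ is good for $T$. In particular, some box is good for all nonempty $T$.

**Lemma 3.2.** *Let $U$ be good for $T$, let $\bar x\in U$, and let $J$ be the set of cones curved for $T$ on $U$. Suppose that $F$ has a certificate (12) and that $F(p_T(\bar x))=0$. Then $Y_j=\mu_j(1,-v_{j,T}(\bar x))$ with $\mu_j\ge0$ for each $j\in J$, and for all $x\in U$,*

$$F(p_T(x))=\sum_{j\in J}\langle Y_j,A_{j,T}(x)\rangle=\frac12\sum_{j\in J}\mu_j\,\rho_{j,T}(x)\,\|v_{j,T}(x)-v_{j,T}(\bar x)\|^2. \tag{13}$$

*Proof.* All terms of (12) are nonnegative, so each vanishes at $\bar x$. If $a_{i,T}$ is positive, then $b_i=0$. If $A_{j,T}$ is interior, then $Y_j=0$. If $A_{j,T}$ is nonzero and stays on one ray, then $Y_j$ is orthogonal to that ray. Thus only the terms with $j\in J$ can be nonzero on $U$.

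For those terms, the equality case of the Cauchy–Schwarz inequality gives the form of $Y_j$. Finally, $1-\langle v,v'\rangle=\frac12\|v-v'\|^2$ for unit vectors. □

The next lemma assigns a cone to each regular set.

**Lemma 3.3.** *Let $U$ be good for all nonempty sets, and let $\bar x\in U$. For every regular set $T$, with $r=\max T$, there is a cone $j=j(T)$ that is curved for $T$ on $U$ and has the following properties.*

1. *The map $v_{j,T}$ is constant on $\{x\in U\mid x_r=\bar x_r\}$.*
2. *If $\emptyset\ne T'\subseteq[r-1]$, then $j$ is not curved for $T'$ on any box that is good for $T'$.*
3. *If $T'\ne T$ is regular and $\max T'=r$, then $j$ is not curved for $T'$ on $U$.*

*Proof.* Choose certificates for the functions $F_\delta$ of Lemma 3.1, and apply Lemma 3.2. At a fixed $x\in U$ with $x_r\ne\bar x_r$, the left side of (13) has a positive limit. On the right side, only the multipliers $\mu_j$ depend on $\delta$. Hence there are a curved cone $j$, a constant $\mu>0$, and a sequence $\delta\to0$ along which $\mu_j\ge2\mu$.

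We work along this sequence and put $\bar v=v_{j,T}(\bar x)$. If $j$ is curved for a set $T'$ on a good box, then dropping all other terms of (12) gives, on that box,

$$F_\delta(p_{T'}(x))\ge\mu\,\rho_{j,T'}(x)\,\|v_{j,T'}(x)-\bar v\|^2. \tag{14}$$

For $T'=T$ and $x_r=\bar x_r$, the left side tends to zero, which proves property 1. For $T'\subseteq[r-1]$, it tends to zero on the whole box. Then $v_{j,T'}$ would be constant, which proves property 2.

Now let $T'$ be as in property 3, and suppose that $j$ is curved for $T'$ on $U$. Taking limits in (14) shows that $v_{j,T'}=\bar v$ wherever $x_r=\bar x_r$ in $U$. All partial derivatives of $v_{j,T'}$ at $\bar x$ other than the one in $x_r$ therefore vanish. The one in $x_r$ is nonzero, because the cone is curved.

By continuity of this derivative, $\|v_{j,T'}(x)-\bar v\|$ is at least a positive multiple of $|x_r-\bar x_r|$ near $\bar x$. Thus (14) gives

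$$F_\delta(p_{T'}(x))\ge\mu'(x_r-\bar x_r)^2$$

on a neighborhood of $\bar x$. Neither $\mu'>0$ nor the neighborhood depends on $\delta$. This contradicts property 3 of Lemma 3.1. □

*Proof of Theorem 3.1.* The upper bound is Proposition 3.1. For the lower bound, take distinct regular sets $T,T'$, named so that $\max T'\le\max T$. By Lemma 3.3, the cone $j(T)$ is not curved for $T'$ on $U$, whereas $j(T')$ is. The cones assigned to the regular sets are therefore distinct. □

### 3.4 Blocks for Which the Bounds Nearly Match

A *Stieltjes* matrix is a symmetric positive definite matrix whose off-diagonal entries are nonpositive.

**Corollary 3.1.** *We have $\kappa\le\operatorname{soc}(S)\le n\kappa$ in each of the following cases:*

1. *$B$ is a forest block;*
2. *$B$ is a Stieltjes matrix;*
3. *the factor is filled, and its nonzero coefficients avoid the zero set of a nonzero polynomial that depends only on the sparsity pattern.*

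*In each case, $\operatorname{conv}(S)$ has a formulation with $O(n\kappa)$ variables and constraints in total.*

*Proof.* A forest factor is filled by definition. For a Stieltjes matrix, step $k$ of Gaussian elimination replaces the current entry $b_{ij}$ by $b_{ij}-b_{ki}b_{kj}/b_{kk}$, and it produces $c_{kj}=-b_{kj}/b_{kk}$. Off-diagonal entries never increase, and $b_{ij}$ becomes negative when $b_{ki}b_{kj}\ne0$. So the factor is filled, and all $c_{kj}$ are nonnegative.

By Theorem 3.1 and Proposition 3.1, it remains to show that every connected set $T$ is regular. Let $r=\max T$ and $k\in T\setminus\{r\}$. By (7), $\gamma_k(T)$ is the sum, over increasing paths from $k$ to $r$ within $T$, of the products of the coefficients along the path.

At least one such path exists. Indeed, a shortest path from $k$ to $r$ in $T$ has no inner vertex smaller than both of its neighbors on the path. It ends at the maximum of $T$, so it is increasing.

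In case 1, the increasing path is unique. In case 2, all products are positive. In case 3, different paths give different monomials, so $\gamma_k(T)$ is a nonzero polynomial in the coefficients. We exclude the zeros of the product of these polynomials. □

Table 1 gives four examples. In the first two, the vertices are numbered so that $B$ is a forest block. In the third, every set containing all odd indices is connected.

| Block | $\kappa$ |
|---|---|
| Tridiagonal, with no zero in the band | $n(n+1)/2$ |
| Tree with $h$ paths of $s$ vertices attached to a center | $(s+1)^h+hs(s+1)/2$ |
| Pentadiagonal Stieltjes, with no zero in the band | at least $2^{\lfloor n/2\rfloor}$ |
| Stieltjes, with no zero entry | $2^n-1$ |

Table 1: Blocks for which $\kappa\le\operatorname{soc}(S)\le n\kappa$

Note that Proposition 2.1 tests membership for any forest block by a convex system with $O(n^2)$ variables. This is consistent with the second row of the table, because that system depends on the order of the endpoints of the intervals $I_k$.

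### 3.5 The Exact Count for Blocks of Order Two

For the set of [16], Corollary 3.1 gives a lower bound of three. An argument near the boundary of the unit square forces one more cone.

**Theorem 3.2.** *If $n=2$ and $c=c_{12}\ne0$, then $\operatorname{soc}(S)=4$.*

*Proof.* In (8), the set $\{1\}$ needs one cone, since $\ell_2$ vanishes on that support. The set $\{2\}$ needs one, since $\ell_1=-c\ell_2$ there. The set $\{1,2\}$ needs two. Hence four cones suffice.

Suppose that a formulation has at most three cones, and write $K=\{1,2\}$. Let $\hat x_1=1$ if $c>0$ and $\hat x_1=0$ if $c<0$. Choose $\hat x_2\in(0,1)$ such that

$$\hat y\stackrel{\text{def}}{=}\hat x_1-c\hat x_2\in(0,1)\setminus Z_{\{1\}},\qquad\hat x_2\notin Z_{\{2\}},\qquad\hat x\notin\operatorname{cl}(Z_K).$$

The sets $Z_{\{1\}}$, $Z_{\{2\}}$, and $\operatorname{cl}(Z_K)\setminus Z_K$ are finite, so every sufficiently small $\hat x_2>0$ qualifies.

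Let $U$ be the intersection of $(0,1)^2$ with an open box around $\hat x$, small enough that $U$ is good for all three nonempty sets. Choose $\bar x=\hat x-s(c,1)\in U$ with $s>0$ small, so that $\ell_1(\bar x)=\hat y$. Let $U'$ be a box that is good for $\{1\}$ and contains a point with first coordinate $\hat y$.

Lemma 3.3 gives two distinct cones, which we number $1=j(K)$ and $2=j(\{2\})$. Neither is curved for $\{1\}$ on $U'$, and cone 2 is not curved for $K$ on $U$.

For $\varepsilon\ge0$, define

$$F_\varepsilon=t_1-2\hat y\,\ell_1(x)+\hat y^2-c^2\varepsilon\big(2x_2-(2\hat x_2+\varepsilon)z_2\big).$$

This function is nonnegative on $S$. That is clear when $z_2=0$. When $x_2\ge\hat x_2$, the two summands in $\ell_1(x)-\hat y=(x_1-\hat x_1)+c(\hat x_2-x_2)$ do not have opposite signs. Hence, on the unit square,

$$(\ell_1(x)-\hat y)^2\ge c^2\max\{0,x_2-\hat x_2\}^2\ge c^2\varepsilon\big(2(x_2-\hat x_2)-\varepsilon\big),$$

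which covers $z_2=1$. Fix a certificate for each $F_\varepsilon$.

On $U'$ we have $F_\varepsilon(p_{\{1\}}(x))=(x_1-\hat y)^2$ for every $\varepsilon$. By Lemma 3.2, there must be a third cone, and it is the only one that appears in (13) for this box. That lemma determines the direction of $Y_3$, and (13) determines its scale. Thus $Y_3$ does not depend on $\varepsilon$.

The function $F_0$ also vanishes at $p_K(\bar x)$, so we may apply Lemma 3.2 to it on $U$. Suppose that cone 1 has a positive multiplier. Since $F_0(p_K(x))=(\ell_1(x)-\hat y)^2$, the map $v_{1,K}$ is then constant along the line $\ell_1(x)=\hat y$. By Lemma 3.3, it is also constant along the line $x_2=\bar x_2$. These lines cross at $\bar x$, so $Dv_{1,K}(\bar x)=0$, which is impossible for a curved cone.

Only cone 3 can therefore contribute, and

$$F_0(p_K(x))=\langle Y_3,A_{3,K}(x)\rangle\le F_\varepsilon(p_K(x))\qquad\forall x\in U,\ \forall\varepsilon\ge0.$$

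However, $U$ contains a point with $x_2>\hat x_2$. There $F_\varepsilon<F_0$ for $0<\varepsilon<2(x_2-\hat x_2)$, a contradiction. □

## 4 Conclusions

For nondiagonal blocks of order two, we have described the hull of the set of Jeon, Linderoth, and Miller in its original variables. A finite second-order cone description of this hull requires extra variables, and four cones are then necessary and sufficient. For forest blocks, Stieltjes blocks, and generic filled factors, the disjunctive formulation over connected sets is optimal among exact second-order cone formulations up to a factor $O(n)$, both in its number of cones and in its total number of variables and constraints.

The factor $n$ between our bounds remains open. The lower bounds do not apply to approximate formulations, to semidefinite formulations with extra variables, or to the set obtained by merging the $t_k$ into one epigraph variable. We have not tested inequality (5) computationally.
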